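# An instance-optimal kernel-based independence test with applications to high-dimensional and functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence tests based on the Hilbert–Schmidt Independence Criterion (HSIC) detect dependence of order $n^{-1/2}$ in the kernel distance, and this order is optimal in the worst case. The worst case says little about a given type of data: in high dimensions there may be no distribution that far from independence. In this paper, the smallest detectable dependence is determined for every pair of bounded kernels and every pair of marginal distributions, up to constants that depend only on the two error probabilities. It is attained in finite samples by a quadratic-time test which needs neither permutations nor knowledge of the marginals. The usual one-sided unbiased HSIC test can miss it by a factor $n^{1/4}$. For large samples with diverging null degrees of freedom, the exact limit of the best worst-case power is also obtained. The lower bounds require no model for the data. They are proved by combining a martingale of posterior means with a Poincaré inequality for the posterior distribution.

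## 1 Introduction

Kernel methods make it possible to test independence by one procedure whether the observations are short vectors, gene expression profiles or curves. Zhang and Zhu (2023) proposed a fast test for all three types of data. They established its root-$n$ consistency against alternatives whose kernel distance from independence is polynomially larger than $n^{-1/2}$.

The present study is motivated by their high-dimensional simulations, in which the dimension is comparable to $n$. For two standard normal vectors of dimension $n$ and Gaussian kernels of the usual width, *every* joint distribution lies within distance $O(n^{-1/2})$ of independence; see Section 3.1. Root-$n$ consistency then concerns no alternative at all. We would like to know how much dependence can actually be detected for the data at hand, and whether an HSIC-based test detects it.

The problem can be stated as follows. Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. with law $P$ on a product $\mathcal X\times\mathcal Y$ of separable metric spaces. We test whether $P$ is the product of its marginals. Let $D(P)$ be the kernel distance from $P$ to that product, so that $D(P)^2$ is the HSIC. Given marginals $P_x$ and $P_y$, we seek the smallest $\varepsilon$ such that some test detects all alternatives with $D(P)\ge\varepsilon$ whose marginals equal $P_x,P_y$ or are negligibly different from them.

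HSIC was introduced by Gretton et al. (2005). Its null distribution has been studied extensively (Gao et al. 2021; Zhang and Zhu 2023; Edelmann 2026), and Han and Shen (2024) computed its power for high-dimensional normal data. The order $n^{-1/2}$ is minimax in the kernel distance when the worst case is taken over the marginals. See Kim and Schrab (2023) for testing, and Kalinke and Szabó (2024) and Cribeiro-Ramallo et al. (2026) for estimation.

Optimality at a given null distribution is understood in special models. For Gaussian observations, see Ermakov (2003), Ramdas et al. (2016) and Blanchard and Fermanian (2021). The last paper is the closest to ours. It treats tests on a mean, with upper bounds for Gaussian or bounded data in terms of the covariance operator, and a lower bound for Gaussian data. For multinomial goodness of fit, see Valiant and Valiant (2017) and Chhor and Carpentier (2022). These lower bounds rely on normality or on separate cells that can be perturbed. A general kernel embedding offers neither, and an alternative to independence must also respect the marginals.

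This paper makes three contributions. First, we prove that the detection radius has order
$$
r_n=\frac{(M_2N_2)^{1/4}}{\sqrt n}+\frac{\sqrt B}{n}\tag{1}
$$
for all bounded kernels and all marginals. Here $M_2,N_2$ are the second moments of the centered kernels and $B$ is the product of their suprema. Second, we construct one test that attains (1) for all marginals simultaneously, and we determine how much the usual test can lose. Third, we find the exact optimal power when $n\sqrt{M_2N_2}/B$ and the degrees of freedom of the three-cumulant approximation both diverge. To our knowledge, neither the radius nor the exact power was previously known for general kernels and marginals.

Section 2 contains the main results, Section 3 some applications and Section 4 concluding remarks. The proofs are in the Appendix.

## 2 Main results

### 2.1 Test statistic

Let $K$ and $L$ be bounded continuous positive semidefinite kernels on $\mathcal X$ and $\mathcal Y$. Define the centered features
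$$
\phi(x)=K(x,\cdot)-\mathrm EK(x',\cdot),\qquad \psi(y)=L(y,\cdot)-\mathrm EL(y',\cdot),\qquad \xi(z)=\phi(x)\otimes\psi(y),
$$
where $x'\sim P_x$ and $y'\sim P_y$. For a law $P$ with these marginals, the cross-covariance is $\mathcal C=\mathrm E\xi$, and $D=D(P)=\|\mathcal C\|$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ is the operator norm.

Let $\Sigma_x,\Sigma_y$ be the covariance operators of $\phi,\psi$. As in Zhang and Zhu (2023), put $M_\ell=\operatorname{tr}\Sigma_x^\ell$ and $N_\ell=\operatorname{tr}\Sigma_y^\ell$. The following quantities depend only on the kernels and the marginals:
$$
\Sigma_0=\Sigma_x\otimes\Sigma_y,\qquad \sigma=\|\Sigma_0\|=\sqrt{M_2N_2},\qquad \lambda=\|\Sigma_0\|_{\rm op},\qquad B=B_KB_L,
$$
where $B_K=\sup_x\|\phi(x)\|^2$ and $B_L=\sup_y\|\psi(y)\|^2$. We exclude the trivial case $B=0$. Note that $\lambda\le\sigma\le B$. We also need three quantities that depend on the joint law:
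$$
\Sigma_1=\mathrm E(\xi\otimes\xi),\qquad \sigma_1=\|\Sigma_1\|,\qquad \Delta=\|\Sigma_1-\Sigma_0\|.
$$

Write $K_{ij}=K(x_i,x_j)$. The U-centered Gram matrix $\mathbf K^*$ has zero diagonal and off-diagonal entries
$$
K^*_{ij}=K_{ij}-\sum_{v\ne i}\frac{K_{iv}}{n-2}-\sum_{u\ne j}\frac{K_{uj}}{n-2}+\sum_{u\ne v}\frac{K_{uv}}{(n-1)(n-2)}.
$$
Define $\mathbf L^*$ similarly, and set
$$
U_n=\frac{\operatorname{tr}(\mathbf K^*\mathbf L^*)}{n(n-3)},\qquad
S_n=\sqrt{\frac{n(n-3)}2}\;\frac{\operatorname{tr}(\mathbf K^*\mathbf L^*)}{\|\mathbf K^*\|\,\|\mathbf L^*\|},\tag{2}
$$
with $0/0=0$. The statistic $U_n$ is the usual unbiased estimator of $D^2$ (Song et al. 2012; Székely and Rizzo 2014). It equals the average of
$$
K_{ij}L_{ij}-2K_{ij}L_{iq}+K_{ij}L_{qr}\tag{3}
$$
over distinct $i,j,q,r$, and it is unchanged when the kernels are centered.

Under an alternative, the fluctuations of $U_n$ are governed by $\Sigma_1$, which can be much larger than $\Sigma_0$. We therefore add a second statistic that detects a difference between these operators. Let $n\ge12$ and $m=\lfloor n/3\rfloor$. Form the pairs
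$$
\mathbf x_i=(x_i,x_{m+i}),\qquad \mathbf y_i=(y_i,y_{2m+i}),\qquad i=1,\dots,m.
$$
On the $\mathbf x_i$ use the kernel
$$
K^{(2)}\{(x,x'),(u,u')\}=\{K(x,u)-K(x,u')-K(x',u)+K(x',u')\}^2,
$$
and on the $\mathbf y_i$ use the analogous kernel $L^{(2)}$. Let $G_n$ be the statistic $S_m$ computed from these data and kernels. The *guarded test* rejects when
$$
S_n>c_1\quad\text{or}\quad G_n>c_2.\tag{4}
$$
It requires $O(n^2)$ operations. The use of an auxiliary rejection region is in the spirit of Fan et al. (2015).

### 2.2 Size and power in finite samples

Throughout, $C$ denotes an absolute constant that may change from line to line. Subscripts indicate any dependence on parameters. The first lemma is a form of the known permutation variance formula.

**Lemma 1.** *Under independence, $\mathrm ES_n^2\le1$ and $\mathrm EG_n^2\le1$.*

The next two lemmas describe the power of the two components of (4). They hold for every joint law.

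**Lemma 2.** *Let $n\ge4$, and put*
$$
\tilde U_n=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi(z_i),\xi(z_j)\rangle,\qquad w=\frac{\sigma+\sigma_1}{n}+\frac B{n^2}.
$$
*Then*
$$
\mathrm E(U_n-\tilde U_n)^2\le C\sigma\Big(\frac B{n^3}+\frac{D^2}{n^2}\Big),\qquad
\mathrm E(U_n-D^2)^2\le C(wD^2+w^2).\tag{5}
$$
*For $c,\beta>0$, we have $\Pr(S_n>c)\ge1-\beta$ whenever $D^2\ge C_{c,\beta}\,w$.*

**Lemma 3.** *For $c,\beta>0$, we have $\Pr(G_n>c)\ge1-\beta$ whenever $\Delta\ge C_{c,\beta}\sqrt B\,r_n$.*

Now fix $P_x,P_y$ and put $P_0=P_xP_y$. Let $\mathcal P^0$ be the class of joint laws with exactly these marginals. Let $\mathcal P_n\supset\mathcal P^0$ be the class whose marginals are within total variation distance $1/n$ of them. The distance $D(P)$ is always computed with the marginals of $P$, whereas $r_n$ refers to $P_x,P_y$. Fix $\alpha,\beta\in(0,1/2)$.

**Theorem 1.** *Let $n\ge12$ and $c_1=c_2=\sqrt{2/\alpha}$. The guarded test has size at most $\alpha$ under every product law. For all kernels and all $P_x,P_y$, its power is at least $1-\beta$ at every $P\in\mathcal P_n$ with $D(P)\ge C_{\alpha,\beta}\,r_n$.*

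Since $r_n\le2\sqrt{B/n}$, this contains a uniform version of root-$n$ consistency. The next theorem gives the cost of omitting $G_n$.

**Theorem 2.** *The test that rejects when $S_n>\alpha^{-1/2}$ has power at least $1-\beta$ at every $P\in\mathcal P_n$ with $D(P)\ge C_{\alpha,\beta}\,n^{1/4}r_n$. On the other hand, there is a sequence of kernels, marginals and laws $P\in\mathcal P^0$ with $D(P)=n^{1/4}r_n/2$ along which $\lim\Pr(U_n>0)<0.53$.*

Along this sequence the guarded test has power tending to one. A test that rejects only for positive values of $U_n$ has limiting power below $0.53$.

### 2.3 A lower bound for all tests

For a class $\mathcal P$, define the best worst-case power
$$
\pi_n(\varepsilon;\mathcal P)=\sup_{\chi:\ \mathrm E_{P_0}\chi\le\alpha}\ \inf_{P\in\mathcal P:\ D(P)\ge\varepsilon}\mathrm E_P\chi,
$$
where an empty infimum is one. The supremum is over all randomized tests, including those that know $P_x$ and $P_y$. The detection radius is
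$$
\varepsilon_n^*=\inf\{\varepsilon>0:\ \pi_n(\varepsilon;\mathcal P_n)\ge1-\beta\}.
$$

**Theorem 3.** *There is $c_{\alpha,\beta}>0$ such that $\pi_n(c_{\alpha,\beta}r_n;\mathcal P_n)<1-\beta$ for all $n$, all kernels and all marginals. If $n\sigma\ge B$, the same holds for the subclass of $\mathcal P^0$ whose densities with respect to $P_0$ lie in $[1/2,3/2]$. Consequently, for $n\ge12$,*
$$
c_{\alpha,\beta}\,r_n\le\varepsilon_n^*\le C_{\alpha,\beta}\,r_n .
$$

The second term in (1) comes from a single contaminating point. The difficulty lies in the first term, and we now describe the alternatives that produce it.

Let $\mathrm E_x,\mathrm E_y$ denote integration over one coordinate under $P_x,P_y$. Then $\Pi=(I-\mathrm E_x)(I-\mathrm E_y)$ is an orthogonal projection in $L^2(P_0)$. Let $\zeta:\mathcal X\times\mathcal Y\to\mathbb R^p$ be measurable with $\|\zeta\|\le1$, and put $\Sigma=\int\zeta\zeta^\top dP_0$. In this construction and in Lemma 4, $\sigma$ and $\lambda$ denote $\|\Sigma\|$ and $\|\Sigma\|_{\rm op}$. In the applications, $\zeta$ is a finite-dimensional approximation of $\xi/\sqrt B$.

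For $0<b\le1/8$ and $\theta\in\mathbb R^p$, define
$$
s_\theta=b\sin(\theta^\top\zeta/b),\qquad h_\theta=\Pi s_\theta,\qquad dP_\theta=(1+h_\theta)\,dP_0,\qquad \mathcal C_\theta=\int\zeta s_\theta\,dP_0.\tag{6}
$$
We have $|h_\theta|\le4b\le1/2$ and $\mathrm E_xh_\theta=\mathrm E_yh_\theta=0$. Hence $P_\theta\in\mathcal P^0$.

Draw $\Theta\sim N(0,\tau I_p)$, and then draw $z_1,\dots,z_n$ independently from $P_\Theta$. Let
$$
m_k(z)=\mathrm E\{h_\Theta(z)\mid z_1,\dots,z_k\},\qquad V=\sum_{k=0}^{n-1}\|m_k\|_{L^2(P_0)}^2.
$$
The predictive density of $z_{k+1}$ is $1+m_k$. The sample therefore has likelihood ratio $\prod_{k=1}^n\{1+m_{k-1}(z_k)\}$ with respect to $P_0^n$, and $V$ measures the information available to a test.

**Lemma 4.** *Suppose that $n\sigma\ge1/2$ and $\tau=a/(n\sigma)\le b^2$, where $a>0$. Put*
$$
\gamma=\frac1{n\sigma}+\frac\lambda\sigma,\qquad \kappa=\frac1{(1-b)^{2}(1-4b)}.
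$$
*Then*
$$
\mathrm E\|\mathcal C_\Theta-\Sigma\Theta\|^2\le(\tau/b^2)^2\,\tau\sigma^2,\tag{7}
$$
*and, for every $u>0$,*
$$
\Pr\Big(V>\frac{\kappa a^2}2+u\Big)\le\frac{Ca^2\gamma}{b^4}+\frac{Ca^4\gamma^2}{u^2}.\tag{8}
$$

**Remark 1.** Mixing over alternatives is classical (Ingster and Suslina 2003). The usual second moment calculation would require an exponential moment of $n\langle h_\Theta,h_{\Theta'}\rangle$ for an independent copy $\Theta'$. We avoid it by showing that the posterior remains strongly log-concave, which controls each increment of $m_k$. Following a covariance along a measure-valued martingale is an idea from stochastic localization (Eldan 2013). Replacing a Gaussian field by a bounded function of it is familiar from proofs of Grothendieck's inequality (Rietz 1974).

**Remark 2.** The lower bound extends to unbounded kernels with integrable diagonals, such as those of distance covariance. For $B_0>0$, let $\sigma(B_0)$ be the norm of the second moment operator of $\xi1\{\|\xi\|^2\le B_0\}$ under $P_0$. Apply the proof to this truncated feature; $s_\theta$ vanishes wherever truncation occurs. It gives the lower bound $c_{\alpha,\beta}\sqrt{\sigma(B_0)/n}$ over $\mathcal P^0$ whenever $n\sigma(B_0)\ge B_0$.

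### 2.4 Asymptotic power

We now let the spaces, kernels and marginals vary arbitrarily with $n$. The three-cumulant approximation of Zhang and Zhu (2023) has
$$
d=\frac{(M_2N_2)^3}{(M_3N_3)^2}
$$
degrees of freedom. Since $\lambda^3\le M_3N_3\le\lambda\sigma^2$, the conditions $d\to\infty$ and $\lambda/\sigma\to0$ are equivalent. Let $\Phi$ be the standard normal distribution function and let $q_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4.** *Suppose that $n\sigma/B\to\infty$, $d\to\infty$ and $n\varepsilon_n^2/\sqrt{2M_2N_2}\to t\in(0,\infty)$. Then*
$$
\lim\pi_n(\varepsilon_n;\mathcal P^0)=\lim\pi_n(\varepsilon_n;\mathcal P_n)=\Phi(t-q_\alpha).
$$
*For every $\eta>0$, the guarded test with $c_1=q_\alpha$ and $c_2=\eta^{-1/2}$ has size at most $\alpha+\eta+o(1)$ under $P_0$. Its power is at least $\Phi(t-q_\alpha)-o(1)$, uniformly over $P\in\mathcal P_n$ with $D(P)\ge\varepsilon_n$.*

**Remark 3.** Formulas of this form are known for the power of particular tests in particular models (for example, Han and Shen 2024). Theorem 4 shows that no test has a better worst-case power, even if it knows the marginals. It is a counterpart, for arbitrary marginals and kernels, of the white noise theorem of Ermakov (2003).

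## 3 Applications to high-dimensional, functional and categorical data

### 3.1 High-dimensional data

Let $P_x=N(0,I_p)$ and $K(x,x')=\exp\{-\|x-x'\|^2/(2p)\}$. Define $P_y$ and $L$ in the same way in dimension $q$. Then $1\le B\le4$, and Gaussian integration gives
$$
M_2=(1+4/p)^{-p/2}-2\{(1+1/p)(1+3/p)\}^{-p/2}+(1+2/p)^{-p}\sim\frac{e^{-2}}p .
$$
Hence
$$
\varepsilon_n^*\asymp(pq)^{-1/4}n^{-1/2}+n^{-1}.
$$
By the Cauchy–Schwarz inequality, $D^2\le\sigma$ throughout $\mathcal P^0$. When $p=q=n$, every such law therefore has $D=O(n^{-1/2})$, while the detection radius has order $n^{-1}$.

The integral operator of the centered kernel, compressed to the $p$ coordinate functions, is $(1+2/p)^{-p/2}(p+2)^{-1}I_p$. This block accounts for a fraction $1-o(1)$ of $M_2$, so $\lambda/\sigma\to0$. If $p,q\to\infty$ and $pq=o(n^2)$, Theorem 4 gives the best worst-case power
$$
\Phi\big(e^2n\sqrt{pq/2}\;\varepsilon_n^2-q_\alpha\big)+o(1).
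$$
The alternatives need not be jointly normal. Normality of the marginals was used only to evaluate $\sigma$ and $\lambda$.

### 3.2 Functional data

For fixed kernels and fixed laws of two random curves with $\sigma>0$, Theorem 3 gives $\varepsilon_n^*\asymp\sqrt{\sigma/n}$ once $n\ge B/\sigma$. The root-$n$ order is thus optimal at each such pair of laws, and (1) identifies how the radius depends on them. This matters for curves with many active components. For $x(t)=\sum_{j\le p}Z_j\sqrt2\cos(j\pi t)$ with independent standard normal scores, Parseval's identity reduces the Gaussian kernel on $L^2[0,1]$ to the setting of Section 3.1.

### 3.3 Categorical data

For the kernels $1\{x=x'\}$ and $1\{y=y'\}$, $D$ is the Euclidean distance between a probability table and the product of its margins. A margin $(p_i)$ has $M_2=\sum p_i^2-2\sum p_i^3+(\sum p_i^2)^2$. Theorem 3 thus gives the detection radius for every pair of margins.

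These kernels also show why the statement for exact marginals needs a condition on $n\sigma/B$. Put $J=n^3$. Both of the following examples have $\sigma\asymp1/J$ and $B\asymp1$.

- Let $x$ be uniform on $J^2$ points and $y$ a fair bit. Every law in $\mathcal P^0$ has $D\le1/J\ll\sqrt{\sigma/n}$.
- Let $x$ and $y$ be uniform on $J$ points, with $y$ the image of $x$ under a uniformly chosen bijection. Then $D\sim J^{-1/2}\gg\sqrt{\sigma/n}$. No test detects this dependence, since the sample contains no repeated category with probability tending to one.

## 4 Concluding remarks

We have determined how much kernel dependence is detectable for given kernels and marginals. When $n\sigma\ge B$, the answer is governed by $M_2N_2$, the same quantity that is used to calibrate the null distribution. When $n\sigma/B$ and $d$ diverge, this quantity also gives the exact optimal power.

The results have three limitations. Optimality is measured in the distance defined by the chosen kernels, so it does not say which kernels to choose. For bounded $d$, we obtain the order of the radius but not the exact power. For $n\sigma<B$, the lower bound uses the $1/n$ tolerance in the marginals, and Section 3.3 shows that without this tolerance the radius is not determined by $\sigma$ and $B$.

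## Appendix

All statements are equivariant under rescaling of the kernels, so we take $B_K=B_L=1$. We use two elementary facts. If $0\preceq X\preceq Y$, then $\|X\|\le\|Y\|$. If $W'$ is an independent copy of a random vector $W$, then $\|\mathrm E(W\otimes W)\|^2=\mathrm E\langle W,W'\rangle^2$.

**Proof of Lemma 1.** The symmetric $n\times n$ matrices with zero diagonal and zero row sums form the irreducible representation $(n-2,2)$ of the symmetric group, of dimension $n(n-3)/2$. By Schur's lemma, the average of $\operatorname{tr}^2(\mathbf K^*\mathbf L^*)$ over all permutations of the $y_i$ is
$$
\frac{2\|\mathbf K^*\|^2\|\mathbf L^*\|^2}{n(n-3)}.
$$
Under independence these permutations preserve the law of the sample. The same argument applies to the i.i.d. pairs $(\mathbf x_i,\mathbf y_i)$. ∎

**Proof of Lemma 2.** Use the centered kernels $\tilde K,\tilde L$ in (3), and write $U_n=\tilde U_n-2R_3+R_4$ accordingly.

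The summand $\tilde K_{ij}\tilde L_{iq}$ of $R_3$ has conditional mean zero in $z_j$ and in $z_q$. Summands indexed by $(i,j,q)$ and $(i',j',q')$ are therefore uncorrelated except in two cases.

- The two index sets coincide. There are $O(n^3)$ such pairs. Each contributes at most
$$\mathrm E\tilde K_{12}^2\tilde L_{13}^2=\mathrm E\{\langle\phi,\Sigma_x\phi\rangle\langle\psi,\Sigma_y\psi\rangle\}\le\lambda.$$
- We have $\{j,q\}=\{j',q'\}$ and $i\ne i'$. There are $O(n^4)$ such pairs. After integration over $z_i$ and $z_{i'}$, each contributes at most
$$\mathrm E\langle\mathcal C,\phi(x_2)\otimes\psi(y_3)\rangle^2\le\lambda D^2.$$

Thus $\mathrm ER_3^2\le C\lambda(n^{-3}+D^2n^{-2})$. Summands of $R_4$ are uncorrelated unless their index sets coincide, so $\mathrm ER_4^2\le C\sigma^2n^{-4}$. As $\lambda\le\sigma\le1$, the first inequality in (5) follows.

Put $W_i=\xi(z_i)-\mathcal C$, with covariance $\Omega=\Sigma_1-\mathcal C\otimes\mathcal C\preceq\Sigma_1$. Then
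$$
\tilde U_n=D^2+\frac2n\sum_i\langle\mathcal C,W_i\rangle+\frac1{n(n-1)}\sum_{i\ne j}\langle W_i,W_j\rangle.\tag{A.1}
$$
The two random terms have variances at most $4\|\Omega\|_{\rm op}D^2/n$ and $2\|\Omega\|^2/\{n(n-1)\}$. Since $\sigma/n^3\le w^2$, the second inequality follows.

The estimators $\hat M_2=\|\mathbf K^*\|^2/\{n(n-3)\}$ and $\hat N_2=\|\mathbf L^*\|^2/\{n(n-3)\}$ are nonnegative. They are unbiased for $M_2$ and $N_2$, being $U_n$ for the pairs $(x,x)$ and $(y,y)$. By Markov's inequality, $(\hat M_2\hat N_2)^{1/2}\le3\sigma/\beta$ with probability at least $1-2\beta/3$. On this event, $U_n>9c\sigma/(\beta n)$ implies $S_n>c$. If $D^2/w$ is large enough, then $D^2/2$ exceeds this threshold, and Chebyshev's inequality gives $\Pr(U_n\le D^2/2)\le\beta/3$. ∎

**Proof of Lemma 3.** Let $u=\phi(x_1)-\phi(x_{m+1})$ and $v=\psi(y_1)-\psi(y_{2m+1})$. The kernels $K^{(2)}$ and $L^{(2)}$ have features $F=u\otimes u$ and $G=v\otimes v$, of norm at most $4$. We bound the quantities in Lemma 2 for these kernels, marking them with the superscript $(2)$. Clearly $B^{(2)}\le C$.

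Given $z_1$, the features $F$ and $G$ are independent, with means $\phi\otimes\phi+\Sigma_x$ and $\psi\otimes\psi+\Sigma_y$. Their cross-covariance is therefore $\Sigma_1-\Sigma_0$, up to the order of tensor factors. Hence $D^{(2)}=\Delta$.

With primes denoting independent copies,
$$
\|\mathrm E(F\otimes F)\|^2=\mathrm E\langle u,u'\rangle^4\le16\,\mathrm E\langle u,u'\rangle^2=64M_2,
$$
and similarly for $G$. Thus $T=\mathrm E(F\otimes F)\otimes\mathrm E(G\otimes G)$ has norm at most $64\sigma$, and $\sigma^{(2)}\le64\sigma$.

The four terms in the expansion of $u\otimes v$ have zero cross moments, so its second moment operator is $\Sigma_1+3\Sigma_0$. Since $\|u\otimes v\|\le4$, the second moment operator of $F\otimes G$ has norm
$$
\{\mathrm E\langle u\otimes v,u'\otimes v'\rangle^4\}^{1/2}\le16\|\Sigma_1+3\Sigma_0\|\le16(4\sigma+\Delta).
$$
Now expand $(F-\mathrm EF)\otimes(G-\mathrm EG)$ into four terms. Its second moment operator is at most four times the sum of theirs. For the three terms other than $F\otimes G$, these operators are at most $T$. Therefore $\sigma_1^{(2)}\le C(\sigma+\Delta)$.

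By Lemma 2, it suffices that $\Delta^2\ge C_{c,\beta}\{(\sigma+\Delta)/n+n^{-2}\}$. This holds when $\Delta$ is a sufficiently large multiple of $r_n$. ∎

**Proof of Theorem 1.** Lemma 1 bounds the size by $c_1^{-2}+c_2^{-2}=\alpha$.

Let $P\in\mathcal P^0$. If $\Delta\ge C_{\alpha,\beta}r_n$, Lemma 3 gives the required power. Otherwise,
$$
\sigma_1\le\sigma+\Delta\le C_{\alpha,\beta}(\sigma+1/n).
$$
Then $w\le C_{\alpha,\beta}r_n^2$, and Lemma 2 gives the required power.

Now let $P\in\mathcal P_n$, and use primes for quantities computed with its own marginals. We have $\|\int\phi\,dP_x'\|\le2/n$ and $\|\Sigma_x'-\Sigma_x\|\le2/n+4/n^2$, and likewise for $y$. Hence
$$
B'\le16,\qquad \|\Sigma_0'-\Sigma_0\|\le C/n,\qquad r_n'\le Cr_n.\tag{A.2}
$$
The preceding argument, applied with the marginals of $P$, completes the proof. ∎

**Proof of Theorem 2.** For $P\in\mathcal P^0$, we have $\sigma_1^2=\mathrm E\tilde K_{12}^2\tilde L_{12}^2\le\min(M_2,N_2)\le\sigma$. Thus
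$$
w\le2\sqrt\sigma/n+n^{-2}\le2\sqrt n\,r_n^2.
$$
Lemma 2 and (A.2) give the first assertion.

For the second, use linear kernels on $\{-1,0,1\}$. With probability $1-n^{-1/2}$, let $x=y=0$. Otherwise, let $x,y$ be fair signs with correlation $n^{-1/4}$. Then $B=1$, $\sigma=1/n$, $r_n=2/n$ and $D=n^{-3/4}$. Moreover,
$$
n(n-1)\tilde U_n=\Big(\sum x_iy_i\Big)^2-\sum(x_iy_i)^2.
$$
Here $n^{-1/4}\sum x_iy_i$ converges in law to $N(1,1)$, and $n^{-1/2}\sum(x_iy_i)^2\to1$ in probability. By (5), $n^{3/2}(U_n-\tilde U_n)\to0$ in probability. Hence $\Pr(U_n>0)\to1/2+\Phi(-2)<0.53$. ∎

**Proof of Lemma 4.** Put $H(z,z')=\zeta(z)^\top\zeta(z')$, so that $\iint H^2\,dP_0\,dP_0=\sigma^2$. Norms and inner products of functions are taken in $L^2(P_0)$.

*Step 1: proof of (7).* Let $\omega=\tau/b^2\le1$. The normal variables $X=\Theta^\top\zeta(z)/b$ and $X'=\Theta^\top\zeta(z')/b$ have variances $\nu,\nu'\le\omega$ and covariance $\varrho=\omega H(z,z')$. We have
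$$
\mathrm E\sin X\sin X'=e^{-(\nu+\nu')/2}\sinh\varrho,\qquad \mathrm EX\sin X'=\varrho e^{-\nu'/2}.
$$
It follows that
$$
\mathrm E(\sin X-X)(\sin X'-X')=e^{-(\nu+\nu')/2}(\sinh\varrho-\varrho)+\varrho(1-e^{-\nu/2})(1-e^{-\nu'/2}).
$$
This is at most $\omega^2|\varrho|$ in absolute value. Multiplying by $b^2H(z,z')$ and integrating over $z,z'$ proves (7).

*Step 2: curvature of the posterior.* Define the positive semidefinite matrices
$$
A(z)=\{(I+\mathrm E_x)(I+\mathrm E_y)\zeta\zeta^\top\}(z),\qquad A_k=\sum_{i\le k}A(z_i).
$$
Then $A(z)\preceq4I$ and $\int A\,dP_0=4\Sigma$. Since $\nabla_\theta^2s_\theta=-b^{-1}\sin(\theta^\top\zeta/b)\zeta\zeta^\top$, we have $\nabla_\theta^2h_\theta(z)\preceq A(z)/b$. Consequently,
$$
\nabla_\theta^2\log\{1+h_\theta(z)\}\preceq\frac{\nabla_\theta^2h_\theta(z)}{1+h_\theta(z)}\preceq\frac2bA(z).
$$
Let $\mathcal E_k=\{\|A_k\|_{\rm op}\le b^2/(2\tau)\}$. These events decrease in $k$, and $\mathcal E_k$ is determined by $z_1,\dots,z_k$. On $\mathcal E_k$, the negative log posterior density has Hessian at least $(1-b)I/\tau$ at every $\theta$.

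The inequality of Brascamp and Lieb (1976) implies that a density $e^{-W}$ with $\nabla^2W\succeq\rho I$ satisfies $\operatorname{Var}f\le\rho^{-1}\mathrm E\|\nabla f\|^2$. Let the subscript $k$ denote conditioning on $z_1,\dots,z_k$. On $\mathcal E_k$ we obtain
$$
\operatorname{Var}_kf(\Theta)\le\frac\tau{1-b}\,\mathrm E_k\|\nabla f(\Theta)\|^2.\tag{A.3}
$$

*Step 3: probability of $\mathcal E_n$.* In this step we condition on $\Theta$. The $z_i$ are then i.i.d. with density at most $3/2$, so $\bar A=\mathrm EA(z_1)\preceq6\Sigma$. Put $J_i=A(z_i)-\bar A$, and note that $\mathrm EJ_i^2\preceq4\bar A$. Write
$$
Z=\sum_{i\ne j}A(z_i)A(z_j)=n(n-1)\bar A^2+(n-1)\sum_i(\bar AJ_i+J_i\bar A)+\sum_{i\ne j}J_iJ_j.
$$
In the last two sums, terms with different index sets are uncorrelated. Also,
$$
\mathrm E\|\bar AJ_1\|^2\le4\operatorname{tr}\bar A^3,\qquad \mathrm E\|J_1J_2\|^2\le16\operatorname{tr}\bar A^2.
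$$
Therefore
$$
\mathrm E\|Z\|\le C(n^2\lambda\sigma+n^{3/2}\lambda^{1/2}\sigma+n\sigma)\le Cn\sigma(1+n\lambda).
$$
From $A_n^2\preceq4A_n+Z$ we get $\|A_n\|_{\rm op}^2\le16+2\|Z\|$. The bounds are uniform in $\Theta$. Since $n\sigma\ge1/2$, Markov's inequality gives
$$
\Pr(\mathcal E_n^c)\le C\tau^2b^{-4}n\sigma(1+n\lambda)=Ca^2\gamma/b^4.\tag{A.4}
$$

*Step 4: the posterior covariance.* Let $\Gamma_k(z,z')=\operatorname{Cov}_k\{h_\Theta(z),h_\Theta(z')\}$, viewed also as an operator on $L^2(P_0)$. We work on $\mathcal E_k$. Applying (A.3) to $f(\theta)=\langle g,h_\theta\rangle=\langle\Pi g,s_\theta\rangle$ gives
$$
\langle g,\Gamma_kg\rangle\le\frac\tau{1-b}\,\mathrm E_k\Big\|\int(\Pi g)\cos(\Theta^\top\zeta/b)\,\zeta\,dP_0\Big\|^2.\tag{A.5}
$$
Thus $0\preceq\Gamma_k\preceq\tau(1-b)^{-1}\Pi H_k\Pi$, where $H_k$ has kernel
$$
H(z,z')\,\mathrm E_k\big[\cos\{\Theta^\top\zeta(z)/b\}\cos\{\Theta^\top\zeta(z')/b\}\big].
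$$
This kernel is bounded in absolute value by $|H|$, so $\|H_k\|\le\sigma$. We may also use $\|\int g\zeta\,dP_0\|^2\le\lambda\|g\|^2$ in (A.5), and $\|\nabla_\theta h_\theta(z)\|\le4$ in (A.3). These three observations give
$$
\|\Gamma_k\|\le\frac{\tau\sigma}{1-b},\qquad\|\Gamma_k\|_{\rm op}\le\frac{\tau\lambda}{1-b},\qquad\Gamma_k(z,z)\le\frac{16\tau}{1-b}.\tag{A.6}
$$
The Cauchy–Schwarz inequality for covariances further gives
$$
\|\Gamma_k(\cdot,z)\|^2\le\|\Gamma_k\|_{\rm op}\,\Gamma_k(z,z)\le C\tau^2\lambda.
$$

*Step 5: the martingale of posterior means.* By symmetry, $m_0=0$. Bayes' formula gives
$$
m_{k+1}-m_k=\frac{\Gamma_k(\cdot,z_{k+1})}{1+m_k(z_{k+1})}.
$$
Put $e_{k+1}=1_{\mathcal E_k}(m_{k+1}-m_k)$ and $\bar m_k=\sum_{j\le k}e_j$. Then $\bar m_k$ is a martingale, and it equals $m_k$ for all $k\le n$ on $\mathcal E_n$. The conditional density of $z_{k+1}$ is $1+m_k\ge1-4b$. Step 4 therefore yields
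$$
\mathrm E_k\|e_{k+1}\|^2\le\kappa\tau^2\sigma^2,\qquad \|e_{k+1}\|^2\le C\tau^2\lambda,\qquad
\mathrm E_k\langle\bar m_k,e_{k+1}\rangle^2\le C\tau^2\lambda^2\|\bar m_k\|^2.
$$
It follows that $\|\bar m_k\|^2\le k\kappa\tau^2\sigma^2+Y_k$, where
$$
Y_k=\sum_{j\le k}\big\{\|e_j\|^2-\mathrm E_{j-1}\|e_j\|^2+2\langle\bar m_{j-1},e_j\rangle\big\}
$$
is a real martingale. In particular, $\mathrm E\|\bar m_k\|^2\le Cn\tau^2\sigma^2$. The same three bounds then give
$$
\mathrm EY_k^2\le C(n\tau^4\lambda\sigma^2+n^2\tau^4\lambda^2\sigma^2)\le Ca^4\gamma^2/n^2.
$$
On $\mathcal E_n$ we have $V\le\kappa a^2/2+\sum_{k<n}Y_k$, and the last sum has second moment at most $Ca^4\gamma^2$. Chebyshev's inequality and (A.4) prove (8). ∎

The next lemma converts a bound on $V$ into a bound on power.

**Lemma 5.** *Let $Q$ be the law of the sample in Section 2.3, and let $\chi$ have level $\alpha$ under $P_0$. For every $v>0$,*
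$$
\mathrm E_Q\chi\le Q(V>v)+\alpha+\sqrt{e^v-1}.\tag{A.7}
$$
*Along any sequence of such problems with $b\to0$ and $v$ fixed,*
$$
\mathrm E_Q\chi\le Q(V>v)+\Phi(\sqrt v-q_\alpha)+o(1).\tag{A.8}
$$

**Proof.** Put
$$
g_k=m_k1\Big\{\sum_{j\le k}\|m_j\|^2\le v\Big\},\qquad X_k=g_{k-1}(z_k),\qquad \Lambda=\prod_{k=1}^n(1+X_k).
$$
On $\{V\le v\}$, $\Lambda$ equals the density of $Q$. Writing $\mathrm E_0$ for the null expectation, we get $\mathrm E_Q\chi\le Q(V>v)+\mathrm E_0(\chi\Lambda)$.

Under the null, the $X_k$ are martingale differences bounded by $4b$. Their conditional variances have sum $V'=\sum_{k<n}\|g_k\|^2\le v$. Successive conditioning shows that $\Lambda$ and $\Lambda^2/\prod_{k<n}(1+\|g_k\|^2)$ both have mean one. Hence $\mathrm E_0(\Lambda-1)^2\le e^v-1$, which gives (A.7).

For (A.8), append $J=\lceil v/b^2\rceil$ further differences, equal to $\{(v-V')/J\}^{1/2}$ times independent fair signs. Include their factors in $\Lambda$. This leaves $\mathrm E_0(\chi\Lambda)$ unchanged and makes the total conditional variance exactly $v$. The increments tend uniformly to zero, so the martingale central limit theorem gives $\sum X_k\to N(0,v)$ in law. Also, $\mathrm E_0(\sum X_k^2-v)^2\le16b^2v$. Taylor expansion now gives $\log\Lambda\to N(-v/2,v)$ in law.

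For every $u>0$,
$$
\mathrm E_0(\chi\Lambda)\le u\alpha+\mathrm E_0(\Lambda-u)_+=u\alpha+1-\mathrm E_0\min(\Lambda,u).
$$
With $u=\exp(q_\alpha\sqrt v-v/2)$, the right side converges to $\Phi(\sqrt v-q_\alpha)$. ∎

**Proof of Theorem 3.** Suppose first that $n\sigma\ge1$, so that $r_n\le2\sqrt{\sigma/n}$. Let $\zeta$ be the projection of $\xi$ onto finitely many leading eigenvectors of $\Sigma_0$. Take enough of them that $\|\Sigma\|\ge\{1-1/(2n)\}\|\Sigma_0\|$. We now write $\sigma$ for $\|\Sigma\|$, which affects only the constants.

Since $\Pi\xi=\xi$, the cross-covariance of $P_\theta$ is $\int\xi s_\theta\,dP_0$. Its projection is $\mathcal C_\theta$, so $D(P_\theta)\ge\|\mathcal C_\theta\|$. For every test and every $\varepsilon$,
$$
\inf_{\theta:\,D(P_\theta)\ge\varepsilon}\mathrm E_{P_\theta}\chi\le\mathrm E_Q\chi+\Pr(\|\mathcal C_\Theta\|<\varepsilon).\tag{A.9}
$$

Take $b=1/8$ and $a\le1/128$. Then $\tau\le2a\le b^2$ and $\gamma\le3$. The variable $R=\|\Sigma\Theta\|^2/(\tau\sigma^2)$ is a convex combination of independent $\chi_1^2$ variables, so $\mathrm Ee^{-sR}\le(1+2s)^{-1/2}$ for $s>0$. Taking $s=1/(2a)$ gives $\Pr(R\le a)\le\sqrt{ea}$. By (7),
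$$
\Pr\big(\|\mathcal C_\Theta-\Sigma\Theta\|^2>a\tau\sigma^2/4\big)\le Ca.
$$
Thus $\|\mathcal C_\Theta\|\ge(a/2)\sqrt{\sigma/n}$ with probability at least $1-C\sqrt a$.

Next apply (8) with $u=a$, and (A.7) with $v=\kappa a^2/2+a$. They give $\mathrm E_Q\chi\le\alpha+C\sqrt a$ for every level $\alpha$ test. For $\varepsilon=(a/2)\sqrt{\sigma/n}$, the right side of (A.9) is therefore at most $\alpha+C\sqrt a$. This is below $1-\beta$ for a small $a$ depending only on $\alpha$ and $\beta$.

Suppose now that $n\sigma<1$, so that $r_n\le2/n$. Choose $z_0$ with $\|\xi(z_0)\|\ge1/2$, and let
$$
P=(1-\eta)P_0+\eta\delta_{z_0},\qquad \eta=\frac{1-\alpha-\beta}{2n}.
$$
Then $P\in\mathcal P_n$ and $D(P)=\eta(1-\eta)\|\xi(z_0)\|\ge\eta/4$. Every level $\alpha$ test has power at most $\alpha+n\eta<1-\beta$ at $P$.

The upper bound on $\varepsilon_n^*$ follows from Theorem 1. ∎

**Proof of Theorem 4.** *Bound for all tests.* Choose $\zeta$ as in the preceding proof, so that $\gamma\to0$. Fix $a>\sqrt2\,t$ and take $b=\gamma^{1/8}$. Then $b$, $\gamma/b^4$ and $\tau/b^2$ tend to zero, and $\kappa\to1$.

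The variable $R$ has mean one and variance at most $2\lambda^2/\sigma^2\to0$. Together with (7), this gives $n\|\mathcal C_\Theta\|^2/\sigma\to a$ in probability. Hence $\Pr(\|\mathcal C_\Theta\|<\varepsilon_n)\to0$. By (8), $Q(V>v)\to0$ for every $v>a^2/2$. Apply (A.8) and (A.9), and then let $v\downarrow a^2/2$ and $a\downarrow\sqrt2\,t$. We obtain
$$
\limsup\pi_n(\varepsilon_n;\mathcal P^0)\le\Phi(t-q_\alpha).\tag{A.10}
$$

*Power of the guarded test.* Consider any sequence of laws in $\mathcal P_n$ with $D\ge\varepsilon_n$. By (A.2), passing to their own marginals changes $\sigma$ by a factor $1+o(1)$ and preserves the conditions $n\sigma/B\to\infty$ and $\lambda/\sigma\to0$. We may therefore assume that the laws lie in $\mathcal P^0$. Passing to a subsequence, we may also assume that $\Delta/\sigma$ has a limit in $[0,\infty]$ and that $nD^2/(\sqrt2\sigma)\to t'\in[t,\infty]$.

If $\lim\Delta/\sigma>0$, then $\Delta/r_n\to\infty$, and the power tends to one by Lemma 3. If $\Delta=o(\sigma)$ and $t'=\infty$, then $w=O(\sigma/n)$, and the power tends to one by Lemma 2.

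It remains to treat $\Delta=o(\sigma)$ and $t'<\infty$. Here $\|\Omega-\Sigma_0\|\le\Delta+D^2=o(\sigma)$, so $\|\Omega\|\sim\sigma$ and $\|\Omega\|_{\rm op}=o(\sigma)$. Both $U_n-\tilde U_n$ and the linear term of (A.1) are $o_p(\sigma/n)$.

For the quadratic term we use de Jong (1987, Proposition 3.2). For a symmetric degenerate kernel $g_{ij}$ of i.i.d. variables, it states that the standardized sum $\sum_{i<j}g_{ij}$ is asymptotically standard normal if
$$
n^{-2}\mathrm Eg_{12}^4+n^{-1}\mathrm Eg_{12}^2g_{13}^2+\mathrm Eg_{12}g_{23}g_{34}g_{41}=o\{(\mathrm Eg_{12}^2)^2\}.
$$
Take $g_{ij}=\langle W_i,W_j\rangle$, so that $\mathrm Eg_{12}^2=\|\Omega\|^2$. Since $\|W_i\|\le2$, the left side is at most
$$
\big(16n^{-2}+4n^{-1}\|\Omega\|_{\rm op}+\|\Omega\|_{\rm op}^2\big)\|\Omega\|^2=o(\sigma^4).
$$
Therefore $nU_n/(\sqrt2\sigma)\to N(t',1)$ in law.

Apply Lemma 2 to the pair $(x,x)$. For this pair, $D^2=M_2$ and $w\le2M_2^{1/2}/n+n^{-2}$. The latter is $o(M_2)$ because $nM_2^{1/2}\ge n\sigma\to\infty$. Thus $\hat M_2/M_2\to1$ in probability, and likewise $\hat N_2/N_2\to1$. It follows that $S_n\to N(t',1)$ in law, so the limiting power is at least $\Phi(t-q_\alpha)$. The sequence was arbitrary, which makes this bound uniform.

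*Size and conclusion.* Under $P_0$ the same argument applies with $\Delta=D=0$, and gives $S_n\to N(0,1)$ in law. By Lemma 1, the size is at most $\alpha+\eta+o(1)$.

Finally, take $\eta<\alpha/2$ and replace $c_1$ by $q_{\alpha-2\eta}$. The resulting test has level $\alpha$ under $P_0$ for all large $n$. Letting $\eta\downarrow0$ gives $\liminf\pi_n(\varepsilon_n;\mathcal P_n)\ge\Phi(t-q_\alpha)$. Since $\pi_n(\varepsilon_n;\mathcal P_n)\le\pi_n(\varepsilon_n;\mathcal P^0)$, (A.10) completes the proof. ∎
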